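# Causal nearest neighbor rules that do no harm

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment regime should be no worse than giving all patients the same treatment. We ask when causal nearest neighbor regimes have this property asymptotically, uniformly over outcome models with no smoothness. The causal $k$-nearest neighbor regime does not: it can give almost every patient the wrong treatment. Whether reweighting the neighbors repairs it depends on the number $p$ of covariates. For $p\le4$, we construct weights for which the regime is universally consistent and uniformly no worse than any prespecified regime. For $p\le3$ they retain the usual regret rate $n^{-1/(p+2)}$, whereas for $p=4$ no harmless weights do. For $p\ge5$, every consistent choice of nonincreasing weights does harm of constant order, even in a two-arm randomized trial with uniform covariates and normal errors. A random offset for each arm restores the guarantee, and the best attainable regret rate is then $n^{-2/(3p)+o(1)}$.

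## 1 Introduction

Precision medicine seeks to improve on one-size-fits-all care by choosing treatments from patient characteristics. A clinical trial may be too small to reveal the optimal treatment regime. One would still hope that the regime estimated from it is about as good as the best single treatment.

Regimes built on a fixed partition of the covariate space have this property. The best regime that is constant on each cell is at least as good as any single treatment. With $N$ cells it can be learned with error $O\{(N/n)^{1/2}\}$, however irregular the treatment effect is (Manski, 2004; Kitagawa and Tetenov, 2018).

Zhou and Kosorok (2017) proposed the causal $k$-nearest neighbor regime, which compares all arms in a common neighborhood of the patient. They related it to partitioning methods (Athey and Imbens, 2016), proved universal consistency, and used the gain over the best single treatment to measure the importance of a covariate. Each neighborhood, like each cell, supplies a valid causal comparison. However, neighborhoods overlap, and a treatment that is best for a neighborhood is given only to its center. Can such a regime do worse than ignoring the covariates, and can any weighting of the neighbors prevent this?

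In this article, we show that harm can be prevented by consistent nonincreasing weights if and only if $p\le4$. It can be prevented at the usual rate of convergence if and only if $p\le3$. For $p\ge5$, we determine the best rate exponent when a random offset is allowed.

Several lines of work are related. Stone (1977) gave conditions for consistency of weighted nearest neighbor rules, and Samworth (2012) found the weights that minimize asymptotic classification regret under smoothness. Koch et al. (2026) studied the regret of treatment rules obtained from linear smoothers. These results compare a rule with the optimal one in a fixed or smooth model. Thomas et al. (2015) and Li and Brunskill (2026) used statistical tests to compare a learned policy with a baseline. We study the rule itself, without a testing step. Our notion of harm concerns the mean outcome, unlike the individual-level harm of Scauda et al. (2026).

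That running means can reverse an oscillation is classical (Holloway, 1958), and classifiers that perform below chance have been studied by Kowalczyk and Chapelle (2005). Our positive result draws on the link between resolvent kernels and maximum principles (Berg and Forst, 1975), through the inequality of Kato (1972). The closest quantitative work is Green et al. (2021). Their upper bounds for the estimation error of graph Laplacian smoothing change form at dimension four and have the exponents found here. Those bounds concern the accuracy of one estimator. We show that the same exponents are forced on all nonincreasing weights by the requirement of doing no harm.

## 2 Methods

### 2.1 Weighted causal nearest neighbor rules

We observe independent copies $(X_i,A_i,R_i)$, $i=1,\ldots,n$, of covariates $X\in\mathbb R^p$ with law $\mu$, a treatment $A\in\{1,\ldots,L\}$ and an outcome $R$. Larger outcomes are better. The probabilities $\pi_\ell(x)=\mathrm{pr}(A=\ell\mid X=x)$ are known. Put $m_\ell(x)=\mathbb E(R\mid X=x,A=\ell)$. In a randomized trial, a regime $d$ has value $\mathcal V(d)=\int m_{d(x)}(x)\,\mu(dx)$. We write $d^*$ for an optimal regime and $\mathcal V_\ell$ for the value of always giving treatment $\ell$.

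Throughout, *weights* are deterministic numbers $w_1\ge\cdots\ge w_n\ge0$ that depend on $n$ and sum to one. Let the subscript $(i)$ refer to the $i$th nearest neighbor of $x$ in Euclidean distance. Define
$$
N_\ell(x)=\sum_{i=1}^n w_i\frac{\mathbb I(A_{(i)}=\ell)}{\pi_\ell(X_{(i)})}R_{(i)},\qquad
D_\ell(x)=\sum_{i=1}^n w_i\frac{\mathbb I(A_{(i)}=\ell)}{\pi_\ell(X_{(i)})},
$$
and, with $0/0=0$,
$$
\hat m_\ell(x)=N_\ell(x)/D_\ell(x),\qquad d_n(x)=\operatorname{argmax}_\ell\hat m_\ell(x).\tag{1}
$$
Equal weights on the first $k$ neighbors give the regime of Zhou and Kosorok (2017). The regime (1) is universally weakly consistent exactly when Stone's conditions hold (Lemma C.2):
$$
w_1\to0,\qquad \sum_{i>\epsilon n}w_i\to0\quad\text{for every }\epsilon>0.\tag{2}
$$

Let $v_p$ be the volume of the unit ball. The Bessel kernel is the probability density
$$
\Gamma(z)=\int_0^\infty(4\pi t)^{-p/2}\exp\{-t-\|z\|^2/(4t)\}\,dt,\tag{3}
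$$
which is the fundamental solution of $1-\Delta$, where $\Delta$ is the Laplacian. Define a density $W$ on $(0,\infty)$ by $W(v_p\|z\|^p)=\Gamma(z)$. The *Bessel weights* with parameter $k$ are
$$
w_i\propto\int_{(i-1)/k}^{i/k}W(v)\,dv,\qquad i=1,\ldots,n.\tag{4}
$$
For $p=1$ they are geometric, $w_i\propto e^{-i/(2k)}$. For $p=3$, $\Gamma(z)=e^{-\|z\|}/(4\pi\|z\|)$. They satisfy (2) when $k\to\infty$ and $k/n\to0$.

### 2.2 Theoretical properties

Consistency rules out harm in the limit for each distribution. It does not say that any particular sample size is safe, so we ask for uniformity.

**Definition 2.1.** The worst-case harm of $d_n$ on a class $\mathcal P$ of distributions is
$$
H_n(\mathcal P)=\sup_{P\in\mathcal P}\Big\{\max_\ell\mathcal V_\ell-\mathbb E\,\mathcal V(d_n)\Big\}.
$$
The regime is *harmless* on $\mathcal P$ if $\limsup_nH_n(\mathcal P)\le0$.

Fix $\mu$, $L$ and constants $\zeta,B>0$. From now on, $\mathcal P$ is the class of all distributions with covariate law $\mu$ that satisfy the following assumptions.

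- (A1) $\mu$ has a density $f$ that is positive and twice continuously differentiable on an open set of probability one.
- (A2) $\pi_\ell(x)\ge\zeta$ for all $x$ and $\ell$.
- (A3) $\mathbb E(|R|^3\mid X,A)\le B^3$ and $\mathrm{var}(R\mid X,A)\ge\zeta$.

The conditional means, the conditional variances and the allocation probabilities need only be measurable.

The negative results use a much smaller class $\mathcal P_0$. In it, $X$ is uniform on $[0,1]^p$, $L=2$, $\pi_1=\pi_2=1/2$, $|m_\ell|\le1$, and $R-m_A(X)$ is standard normal and independent of $(X,A)$. Let $\mathrm{Reg}_n$ be the supremum of $\mathcal V(d^*)-\mathbb E\mathcal V(d_n)$ over those members of $\mathcal P_0$ for which both $m_\ell$ are 1-Lipschitz. Suitably tuned equal weights and partitions both give $\mathrm{Reg}_n=O(n^{-1/(p+2)})$.

The first theorem shows that equal weights can produce essentially the worst possible regime.

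**Theorem 2.2.** *Let $p\ge1$ and use equal weights with $k\to\infty$ and $k/n\to0$. There are $P_n\in\mathcal P_0$ under which $\mathrm{pr}\{d_n(X)=d^*(X)\}\to0$ and $\max_\ell\mathcal V_\ell-\mathbb E\mathcal V(d_n)\to2/\pi$.*

The remark in Appendix B shows that Samworth's weights also fail to be harmless in every dimension, as do the geometric weights of bagging when $p\ge2$. Bessel weights succeed up to dimension four. Their guarantee extends to any prespecified regime, such as current clinical practice.

**Theorem 2.3.** *Let $p\le4$ and use Bessel weights with $k\to\infty$ and $k=O(n^{1-\epsilon})$ for some $\epsilon>0$.*

*(i) For every fixed measurable regime $d_0$,*
$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\{\mathbb E\mathcal V(d_n)-\mathcal V(d_0)\}\ge0.\tag{5}
$$
*In particular, $d_n$ is harmless on $\mathcal P$.*

*(ii) If $p\le3$ and $k\asymp n^{2/(p+2)}$, then $\mathrm{Reg}_n=O(n^{-1/(p+2)})$. If $p=4$ and $k\asymp n^{1/3}(\log n)^{2/3}$, then $\mathrm{Reg}_n=O\{(\log n/n)^{1/6}\}$.*

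These two theorems are proved in Appendix A. The next theorem shows that no other weights extend either range of dimensions.

**Theorem 2.4.** *Consider any weights satisfying (2).*

*(i) If $p\ge5$, then $\liminf_nH_n(\mathcal P_0)\ge c_p$, where $c_p>0$ depends only on $p$.*

*(ii) If $p=4$ and $d_n$ is harmless on $\mathcal P_0$, then $n^{1/6}\mathrm{Reg}_n\to\infty$.*

The proof, in Appendix B, shows that a harmless rule cannot damp oscillations of frequency $t$ much faster than $t^{-2}$. When $p\ge5$, this forces a bounded number of neighbors to carry most of the variance. An oscillating baseline outcome can then make the decision noisiest exactly where the favored treatment is beneficial.

### 2.3 Perturbed rules

This obstruction can be removed by adding noise that is the same for all patients. Draw independent standard normal variables $Z_1,\ldots,Z_L$ once, independently of the data. For $b=b_n\ge0$, the *perturbed regime* is
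$$
d_n(x)=\operatorname{argmax}_\ell\{\hat m_\ell(x)+bZ_\ell\}.\tag{6}
$$
Expectations now include the $Z_\ell$.

**Theorem 2.5.** *Let $p\ge5$.*

*(i) Use Bessel weights with $k$ as in Theorem 2.3. If $b\to0$ and $bk^{2/p}\to\infty$, then the regime (6) satisfies (5). With $k\asymp n^{1/3}$ and $b=n^{-2/(3p)}\log n$, it has $\mathrm{Reg}_n=O(n^{-2/(3p)}\log n)$.*

*(ii) For any weights satisfying (2) and any $b\ge0$, if the regime (6) is harmless on $\mathcal P_0$, then $\mathrm{Reg}_n\ge n^{-2/(3p)-o(1)}$.*

## 3 Discussion

Partitions and nearest neighborhoods give the same rate of convergence, but they differ in their capacity for harm. A partition can be harmless and attain the rate $n^{-1/(p+2)}$ in every dimension. A weighted causal nearest neighbor regime can do both only for $p\le3$. For $p\ge5$ it cannot even be both harmless and consistent, and repairing it by random offsets costs a power of $n$.

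The results have limits. The unfavorable distributions change with $n$, as they must for a consistent rule, and we have not optimized $c_p$. For $p=4$, we have shown that some unbounded factor is lost, but not that $(\log n)^{1/6}$ is the smallest one. Finally, the lower bounds concern deterministic nonincreasing weights. They do not cover a data-driven $k$ or metric, or a rule that falls back on a single treatment after validation. They give a reason to include such a fallback when $p\ge5$.

# APPENDIX

Appendices A and B contain the proofs of the theorems, and Appendix C contains the background lemmas. The letters $c$ and $C$ denote positive constants that may change from line to line. Let $S_{x,\rho}$ be the closed ball with center $x$ and radius $\rho$, and put
$$
s^2=\sum_iw_i^2,\qquad F(x,y)=\mu(S_{x,\|x-y\|}),\qquad G_n(v)=n\,\mathbb E\,w_{1+\mathrm{Bin}(n-1,v)},
$$
$$
\mathcal Tg(x)=\int G_n\{F(x,y)\}\,g(y)\,\mu(dy).
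$$
Since $\mu$ has a density, $F(x,X)$ is uniform on $[0,1]$. Lemma C.1 shows that $\mathbb E|\hat m_\ell(x)-\mathcal Tm_\ell(x)|\le Cs$.

## APPENDIX A. Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* For equal weights, $(k/n)G_n(kv/n)=\mathrm{pr}\{\mathrm{Bin}(n-1,kv/n)<k\}$. This converges to $\mathbb I(v<1)$ for $v\ne1$, and hence in $L^1$ by Scheffé's lemma. Put $\rho_n=\{k/(nv_p)\}^{1/p}$. For each interior point $x$, it follows that $\mathcal Tg(x)$ differs by $o(1)$ from the average of $g$ over $S_{x,\rho_n}$, uniformly in $|g|\le1$.

The average of $\cos(tz_1)$ over the unit ball is a positive multiple of $t^{-p/2}J_{p/2}(t)$. It therefore equals some $-a<0$ at some $t_0>0$. Take $m_1=-m_2=\cos(t_0x_1/\rho_n)$. By Lemma C.1,
$$
\mathbb E\int|\hat m_\ell+am_\ell|\,d\mu\to0,\qquad\ell=1,2.
$$
Since $m_1(X)$ has a continuous limiting law, $d_n(X)$ is the inferior arm with probability tending to one. Thus $\mathbb E\mathcal V(d_n)\to-2/\pi$, while $\mathcal V_\ell\to0$. ∎

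We turn to Theorem 2.3. All bounds below are uniform over $P\in\mathcal P$ and over the points $x,z$ considered. Put $h=(k/n)^{1/p}$ and $\beta=2/\max(p,3)$.

The kernel $\Gamma$ decays exponentially at infinity. Near zero it is bounded for $p=1$, logarithmic for $p=2$, and of exact order $\|z\|^{2-p}$ for $p\ge3$ (Stein, 1970, Chapter V). Hence $\int_0^vW\le Cv^\beta$, $w_1=O(k^{-\beta})$, and
$$
s^2\asymp k^{-1}\ \ (p\le3),\qquad s^2\asymp k^{-1}\log k\ \ (p=4),\qquad s^2\asymp k^{-4/p}\ \ (p\ge5).\tag{7}
$$
In particular, $k^{-\beta}=o(s)$ when $p\le4$. Since $h$ decays polynomially in $n$, the normalizing factor in (4) is $1+O(1/n)$.

There is a positive random variable $\Lambda$ such that
$$
W(v)=\mathbb E(\Lambda e^{-\Lambda v}),\qquad\mathrm{pr}(\Lambda>t)\le Ct^{-\beta},\qquad\mathbb E\Lambda^{1/p}+\mathbb E\Lambda^{-1/p}<\infty.\tag{8}
$$
For $p=1$, take $\Lambda=1/2$. For $p\ge2$, (3) expresses $W$ as a mixture of the completely monotone functions $\exp(-cv^{2/p})$, so Bernstein's theorem gives the representation. The tail bound follows from $(1-e^{-1})\,\mathrm{pr}(\Lambda>t)\le\int_0^{1/t}W$, and it implies $\mathbb E\Lambda^{1/p}<\infty$. Finally, $\mathbb E\Lambda^{-1/p}$ is a multiple of $\int v^{1/p}W(v)\,dv$.

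With $q=1-e^{-\Lambda/k}$, the integral in (4) equals $\mathbb E\{q(1-q)^{i-1}\}$. Bessel weights are thus mixtures of the geometric weights of bagged nearest neighbor rules (Hall and Samworth, 2005).

Fix $x_0$ and $\delta$ such that $S_{x_0,8\delta}$ lies in the open set of (A1), and write $S_j=S_{x_0,j\delta}$. For $x\in S_2$, define
$$
u_\ell(x)=\int_{S_3}h^{-p}W\{h^{-p}F(x,y)\}\,m_\ell(y)f(y)\,dy,
$$
so that $|u_\ell|\le B$. The first lemma shows that the smoothed means nearly solve a resolvent equation.

**Lemma A.1.** *For every $p$, $\mathcal Tm_\ell=u_\ell+O(k^{-\beta})$ on $S_2$. In the interior of $S_2$, the distribution $\Delta u_\ell$ is a bounded function, and almost everywhere*
$$
m_\ell=u_\ell-h^2f^{-2/p}\Delta u_\ell+O(h).\tag{9}
$$

*Proof.* Up to the normalizing factor, $G_n(v)=\mathbb E\{nq(1-qv)^{n-1}\}$. Since $(1-t/n)_+^{n-1}\le e^{-t(n-1)/n}$, the density $nq(1-qv)_+^{n-1}$ is within $2/(n-1)$ in $L^1$ of the exponential density with rate $nq$. That density is within $2(1-qk/\Lambda)\le2\min(1,\Lambda/k)$ of the exponential density with rate $n\Lambda/k$. By (8),
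$$
\int_0^1|G_n(v)-h^{-p}W(h^{-p}v)|\,dv=O(k^{-\beta}).
$$
Points $y\notin S_3$ have $F(x,y)\ge c$, and $\int_{ch^{-p}}^\infty W=O(1/n)$. This proves the first assertion.

For $x\in S_2$ and $y\in S_3$, put $\rho=\|x-y\|$ and $F_0=v_pf(y)\rho^p$. We have $F=\rho^p\int_{\|z\|\le1}f(x+\rho z)\,dz$. Thus $\min(F,F_0)\ge c\rho^p$ and, for $j=0,1,2$ and $x\neq y$,
$$
|\nabla_x^jF|+|\nabla_x^jF_0|\le C\rho^{p-j},\qquad|\nabla_x^j(F-F_0)|\le C\rho^{p+1-j}.
$$
For $a>0$, let
$$
E_a=a(e^{-aF}-e^{-aF_0})=-a^2(F-F_0)\int_0^1e^{-a\{F_0+t(F-F_0)\}}\,dt.
$$
Then $|\nabla_x^jE_a|\le Ca^2\rho^{p+1-j}e^{-ca\rho^p}$. So $E_a$ has bounded weak second derivatives in $x$, and $\int_{S_3}|\nabla_x^jE_a|\,dy\le Ca^{(j-1)/p}$.

Let $u_\ell^0$ be $u_\ell$ with $F$ replaced by $F_0$. Setting $a=\Lambda h^{-p}$ and using (8) gives
$$
|u_\ell-u_\ell^0|\le Ch,\qquad|\Delta(u_\ell-u_\ell^0)|\le C/h.
$$
With $h_y=hf(y)^{-1/p}$, we have $u_\ell^0(x)=\int_{S_3}h_y^{-p}\,\Gamma\{(x-y)/h_y\}\,m_\ell(y)\,dy$. Because $\Gamma$ is the fundamental solution of $1-\Delta$,
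$$
h^2\Delta u_\ell^0(x)=\int_{S_3}f(y)^{2/p}h_y^{-p}\,\Gamma\{(x-y)/h_y\}\,m_\ell(y)\,dy-f(x)^{2/p}m_\ell(x).
$$
Since $f^{2/p}$ is Lipschitz on $S_3$ and $h_y\asymp h$, the integral is $f(x)^{2/p}u_\ell^0(x)+O(h)$. This proves (9). ∎

The second lemma shows that the sampling error can be treated as constant on small balls. Define
$$
\xi_\ell(z)=N_\ell(z)-\mathcal Tm_\ell(z)D_\ell(z),\qquad r=h(s\log k)^{1/2}.
$$
Then $r=o(h)$, and $\mathbb E|\xi_\ell(z)|\le Cs$ by Lemma C.1.

**Lemma A.2.** *Let $p\le4$, and let $x,z\in S_2$ satisfy $\|x-z\|\le r$. With probability $1-o(1)$, $d_n(x)$ is the unique maximizer of $u_\ell(x)+\xi_\ell(z)$.*

*Proof.* Let $Y$ be $R\,\mathbb I(A=\ell)/\pi_\ell(X)$ or $\mathbb I(A=\ell)/\pi_\ell(X)$, and let $U(x)=\sum_iw_iY_{(i)}$. We first show that
$$
\mathbb E\{U(x)-U(z)\}=o(1),\qquad\mathrm{var}\{U(x)-U(z)\}=o(s^2).\tag{10}
$$
Fix $q$ and retain each patient independently with probability $q$. Then $\sum_iq(1-q)^{i-1}Y_{(i)}$ is the conditional mean, given the data, of $Y$ at the retained patient nearest to $x$. This value is taken as zero if nobody is retained.

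Let $p_q$ be the probability that $x$ and $z$ have different nearest retained patients. If they do, and the one for $x$ is at distance $\rho$ from $x$, then the other is at a distance in $[\rho,\rho+2r]$ from $x$. Separating the event $\rho>\delta$ and summing over pairs of patients,
$$
p_q\le e^{-cnq}+C(nq)^2\int_0^\delta\rho^{p-1}\,r(\rho+r)^{p-1}e^{-cnq\rho^p}d\rho\le e^{-cnq}+C\{r(nq)^{1/p}+r^pnq\}.
$$
As $p_q\le1$ and $nq\le\Lambda h^{-p}$, we obtain $p_q\le e^{-cnq}+C\min(1,\Lambda^{1/p}r/h)$. The mean in (10) is at most $C\,\mathbb Ep_q=o(1)$ in absolute value.

By Lemma C.3 and Minkowski's inequality, the standard deviation in (10) is at most
$$
C\,\mathbb E(qp_q)^{1/2}\le Cn^{-1/2}+C\,\mathbb E\big\{\min(1,\Lambda/k)^{1/2}\min(1,\Lambda^{1/p}r/h)^{1/2}\big\}.
$$
For $p\le3$, $\mathbb E\Lambda^{1/2}<\infty$, so this is $o(k^{-1/2})$ by dominated convergence.

For $p=4$, put $t_0=(h/r)^4\asymp k/\log^3k$. By (8), the range $2^j<\Lambda\le2^{j+1}$ contributes at most $Ck^{-1/2}\min(1,2^j/t_0)^{1/8}$. The ranges $\Lambda\le1$ and $\Lambda>k$ contribute $O(k^{-1/2})$. The total is $O(k^{-1/2}\log\log k)=o(s)$, which proves (10).

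Write $\xi_\ell=(N_\ell-\mathcal Tm_\ell)-\mathcal Tm_\ell\,(D_\ell-1)$. Then (10) gives $\xi_\ell(x)-\xi_\ell(z)=o_P(s)$. Also $D_\ell=1+O_P(s)$, and $\hat m_\ell-\mathcal Tm_\ell=\xi_\ell/D_\ell$ when $D_\ell>0$. By Lemma A.1,
$$
\hat m_\ell(x)=u_\ell(x)+\xi_\ell(z)+o_P(s).\tag{11}
$$

It remains to exclude near ties. Given the covariates, $\sum_iw_i^2\,\mathbb I(A_{(i)}=\ell)$ has mean at least $\zeta s^2$ and variance at most $w_1^2s^2=o(s^4)$. So with probability $1-o(1)$ this sum exceeds $\zeta s^2/2$, and all denominators lie in $[1/2,2]$.

On this event, condition on all $(X_i,A_i)$. For $\ell'\ne\ell$, the difference $\hat m_\ell(x)-\hat m_{\ell'}(x)$ is a sum of independent terms. Its variance is at least $cs^2$, and the third absolute central moments of the terms sum to at most $Cw_1s^2=o(s^3)$. The Berry–Esseen theorem gives, for each $\epsilon>0$,
$$
\mathrm{pr}\{|\hat m_\ell(x)-\hat m_{\ell'}(x)|\le\epsilon s\}\le C\epsilon+o(1).
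$$
Together with (11), this proves the lemma. ∎

*Proof of Theorem 2.3.* For $a\in\mathbb R^L$, let $M_a(x)$ be the average of $m_\ell(x)$ over the maximizers of $u_\ell(x)+a_\ell$. Every such maximizer has $u_\ell\ge\max_ju_j-2\|a\|_\infty$. By (9) and Lemma C.4, for every nonnegative $\varphi\in C^2$ supported in $S_1$,
$$
\int\varphi M_a\,d\mu\ge\int\varphi\,\big(\max_\ell u_\ell-2\|a\|_\infty-Ch\big)\,d\mu-h^2\int\max_\ell(u_\ell+a_\ell)\,\Delta(\varphi f^{1-2/p})\,dx.\tag{12}
$$

Fix a smooth $\chi\ge0$ supported in $S_1$. Let $\psi$ be a smooth density supported in the unit ball, and let $\psi_r=r^{-p}\psi(\cdot/r)$. Apply (12) with $\varphi=\chi\,\psi_r(\cdot-z)$ and $a=\xi(z)$, integrate over $z$, and take expectations. By Lemma A.2, the left side becomes $\mathbb E\int\chi\,m_{d_n}\,d\mu+o(1)$.

In the last term of (12), replacing $\max_\ell\{u_\ell+\xi_\ell(z)\}$ by $\max_\ell u_\ell$ costs at most $Ch^2r^{-2}s=C/\log k$. After this replacement we may use $\int\psi_r(x-z)\,dz=1$, and the term becomes
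$$
h^2\int\max_\ell u_\ell\ \Delta(\chi f^{1-2/p})\,dx=O(h^2).
$$
Therefore
$$
\mathbb E\int\chi\,m_{d_n}\,d\mu\ge\int\chi\max_\ell u_\ell\,d\mu-o(1).
$$
On the other hand, (9) and integration by parts give $\int\chi m_\ell\,d\mu=\int\chi u_\ell\,d\mu+O(h)$. Hence, for every $\ell$,
$$
\liminf_n\ \inf_{P\in\mathcal P}\ \mathbb E\int\chi\,(m_{d_n}-m_\ell)\,d\mu\ge0.
$$
By (A1) and a partition of unity, $\mathbb I(d_0=\ell)$ is an $L^1(\mu)$ limit of finite sums of such functions $\chi$, with varying $x_0$ and $\delta$. Since $|m_{d_n}-m_\ell|\le2B$, the inequality also holds with this indicator in place of $\chi$. Summing over $\ell$ proves (i).

For (ii), the regret at $x$ is at most $\sum_\ell|\hat m_\ell(x)-m_\ell(x)|$. On the cube, $F(x,y)\ge c\|x-y\|^p$, so Jensen's inequality gives
$$
\mathbb E\|X_{(i)}-x\|\le C(i/n)^{1/p}.\tag{13}
$$
For Lipschitz $m_\ell$, it follows that $|\mathcal Tm_\ell-m_\ell|\le C\sum_iw_i(i/n)^{1/p}\le Ch$. Thus $\mathrm{Reg}_n\le C(s+h)$, and (7) gives the stated rates. ∎

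## APPENDIX B. Proofs of Theorems 2.4 and 2.5

Except in the proof of Theorem 2.5(i), we work in $\mathcal P_0$ with weights satisfying (2). We use the regime (6), which includes (1) as the case $b=0$. Write
$$
H_n=H_n(\mathcal P_0),\qquad s_b=s+b,\qquad\Omega=n^{1/p},
$$
$$
\tau=m_1-m_2,\qquad\hat\tau=\hat m_1-\hat m_2+b(Z_1-Z_2),\qquad\eta(x)=\mathrm{pr}\{\hat\tau(x)>0\}.
$$
When only $\tau$ is specified, we take $m_1=-m_2=\tau/2$. Given all $(X_i,A_i)$, $\hat\tau(x)$ is normal with variance at least $s^2+2b^2$. Comparison with treatment 2 and Lemma C.1 give
$$
H_n\ge-\int\tau\eta\,d\mu,\qquad\mathbb E|\hat\tau(x)-\mathcal T\tau(x)|\le Cs_b,\tag{14}
$$
where $C$ is an absolute constant.

Fix a small $\delta>0$ and a smooth function $0\le\chi\le1$ that is supported in the cube and equals one on $[\delta,1-\delta]^p$. Put $I=[2\delta,1-2\delta]^p$, so that $\mu(I^c)\le4p\delta$. Define
$$
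g_n=G_n(v_p\delta^p),\qquad K(z)=\{G_n(v_p\|z\|^p)-g_n\}\,\mathbb I(\|z\|\le\delta),\qquad\kappa(t)=\int K(z)\cos(tz_1)\,dz,
$$
$$
c_t(x)=\chi(x)\cos(tx_1),\qquad e(t)=g_n(1+t)^{-(p+1)/2}.
$$
The function $K$ is nonnegative and radially nonincreasing, and $|\kappa|\le1$. We write $K(\rho)$ for its value at radius $\rho$.

**Lemma B.1.** *(i) $g_n\to0$, and $\kappa(t)\to1$ for each fixed $t$.*

*(ii) $|\mathcal Tc_t(x)-\kappa(t)\cos(tx_1)|\le C_\delta e(t)$ for $x\in I$.*

*(iii) With $C$ depending only on $p$,*
$$
\int_0^\infty\kappa(t)^2t^{p-1}dt\le Cns^2,\qquad|\kappa(t)|\le Cs(\Omega/t)^{p/2}.
$$

*Proof.* $G_n$ is the mixture, with weights $w_i$, of the densities of the uniform order statistics. By (2), its mass concentrates at zero. Since it is nonincreasing, (i) follows.

The Fourier transform of the indicator of a ball of radius $\rho$, at a frequency of length $t$, is bounded in modulus by
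$$
C\min\{\rho^p,\ \rho^{(p-1)/2}t^{-(p+1)/2}\}.\tag{15}
$$
For $x\in I$ and $y$ in the cube,
$$
G_n\{F(x,y)\}=K(y-x)+\min[G_n\{F(x,y)\},g_n].
$$
The first term contributes exactly $\kappa(t)\cos(tx_1)$ to $\mathcal Tc_t(x)$. The second is a mixture, of total mass $g_n$, of indicators of balls centered at $x$ with radii at most $\sqrt p$. Their transforms are $O\{(1+t)^{-(p+1)/2}\}$ by (15). Multiplication by $\chi$ preserves this bound, because the transform of $\chi$ decays rapidly. This proves (ii).

Lemma C.1 gives $\int K^2\le ns^2$, so the first bound in (iii) follows from Plancherel's identity. By monotonicity, $K(\rho)\le Cs(\Omega/\rho)^{p/2}$. Write $K$ as a mixture of indicators of balls, in which the radii in $[\rho,2\rho)$ have mass at most $K(\rho)$. Summing (15) over dyadic $\rho$ gives the second bound. ∎

The next lemma is the source of all the lower bounds. For a symmetric resolvent kernel, the inequality $\kappa(t)\le4\kappa(2t)$ follows from a classical property of negative definite functions (Berg and Forst, 1975). We show that small harm forces nearly the same inequality.

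**Lemma B.2.** *Let $4<\lambda\le5$. For every sufficiently small $\delta$, there are $M,h_0>0$, depending only on $p,\lambda,\delta$, such that $H_n<h_0$ implies*
$$
|\kappa(t)|\le\lambda|\kappa(2t)|+M\{s_b+e(t)\}\qquad\text{for all }t\ge2\pi.\tag{16}
$$

*Proof.* Suppose that (16) fails at some $t\ge2\pi$. Write $\theta=tx_1$ and $\kappa=\kappa(t)$.

First let $\kappa<0$, and take $\tau=c_t$. On $I$, (14) and Lemma B.1 give $\mathbb E|\hat\tau-\kappa\cos\theta|\le C_\delta|\kappa|/M$. By Markov's inequality, $\tau\eta\le\min(\cos\theta,0)+C_\delta/M$ on $I$. Hence
$$
H_n\ge c-C\delta-C_\delta/M.
$$

Now let $\kappa>0$. Put $\alpha=4/\lambda$, $\epsilon=(1-\alpha)/16$ and $\varrho=\kappa(2t)/(\alpha\kappa)$, so that $|\varrho|\le1/4$. Take
$$
\tau=a_0+\tfrac12(\alpha c_t-c_{2t}),\qquad a_0=\tfrac12\alpha\kappa(\epsilon^2-1+\varrho)<0.
$$
Then $|\tau|\le2$. Put $z=1-\cos\theta\in[0,2]$, so that $1-\cos2\theta=4z-2z^2\ge0$. On $I$, we have $\mathbb E|\hat\tau-u|\le C_\delta\kappa/M$, where
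$$
u=\tfrac12\alpha\kappa\{\epsilon^2-z+\varrho(4z-2z^2)\}.
$$
The expression in braces lies between $\epsilon^2-2z$ and $\epsilon^2-z^2/2$. Consequently, on $I$:

- where $z\le\epsilon^2/4$, we have $\eta\ge1-C_\delta/(M\epsilon^2)$;
- where $z\ge2\epsilon$, we have $\eta\le C_\delta/(M\epsilon^2)$;
- where $z\le2\epsilon$, we have $\tau\le(\alpha-1+4z)/2\le-4\epsilon$.

The set $\{z\le\epsilon^2/4\}$ has measure at least $c\epsilon$ in the cube. By (14),
$$
H_n\ge c\epsilon^2-C\delta-C_\delta/(M\epsilon^2).
$$
In both cases, taking $\delta$ small and then $M$ large gives $H_n\ge h_0>0$. ∎

Now suppose that $p\ge4$ and $H_n<h_0$. Put $\gamma=\log_2\lambda$, so that $2<\gamma<5/2\le(p+1)/2$. Then $\sum_{i\ge0}\lambda^ie(2^it)\le Ce(t)$ for $t\ge2\pi$, and iterating (16) gives
$$
|\kappa(t)|\le\lambda^j\{|\kappa(2^jt)|+Cs_b\}+Ce(t),\qquad t\ge2\pi,\quad j\ge0.\tag{17}
$$
For $2\pi\le t\le\Omega$, choose $j$ with $\Omega\le2^jt<2\Omega$. Lemma B.1(iii) yields $|\kappa(t)|\le Cs_b(\Omega/t)^\gamma+Ce(t)$.

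At $t=2\pi$, this bound and Lemma B.1(i) show that $s_b\Omega^\gamma\ge c$ for large $n$. The term $e(t)$ can therefore be absorbed. Using $|\kappa|\le1$ for $t<2\pi$ and Lemma B.1(iii) for $t>\Omega$, we conclude that, for large $n$,
$$
|\kappa(t)|+e(t)\le Cs_b\{1+(\Omega/t)^\gamma\}\qquad\text{for all }t>0.\tag{18}
$$
The constants in (17) and (18) depend only on $p,\lambda,\delta$.

*Proof of Theorem 2.4(i).* Here $b=0$. Take $\lambda=5$, so that $\gamma<p/2$. Let $a_1,\epsilon,\delta$ be small constants to be fixed at the end. It suffices to consider large $n$ for which $H_n<h_0$.

We first show that a bounded number of neighbors carries most of the variance. By monotonicity of $K$, Parseval's identity and (18),
$$
K(\rho)\le C\rho^{-p}\int K(z)e^{-\|z\|^2/(2\rho^2)}dz=C\int_0^\infty\kappa(t)e^{-\rho^2t^2/2}t^{p-1}dt\le Cs\rho^{-p}\{1+(\Omega\rho)^\gamma\}.
$$
Markov's inequality gives $\mathrm{pr}\{\mathrm{Bin}(n-1,i/(2n))<i\}\ge1/2$. With $v_p\rho^p=i/(2n)$, it follows that
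$$
nw_i/2\le G_n\{i/(2n)\}\le K(\rho)+g_n.
$$
Hence $w_i\le Cs\,i^{\gamma/p-1}+2g_n/n$. Since $2\gamma<p$ and $s^2\ge1/n$, there is $J=J(p,\delta,\epsilon)$ such that, for large $n$,
$$
\sum_{i>J}w_i^2\le\epsilon s^2.\tag{19}
$$

By (13), we can take $t=\vartheta\Omega$, with $\vartheta=\vartheta(p,\delta,\epsilon)>0$, so that $t\,\mathbb E\|X_{(J)}-x\|\le\epsilon$ throughout the cube. By (18) and Lemma B.1(ii), $\mathcal Tc_t$ and $\mathcal Tc_{2t}$ are $O(s)$ on $I$. Lemma C.1 then gives
$$
\mathbb E\Big|\sum_iw_ic_t(X_{(i)})\Big|+\mathbb E\Big|\sum_iw_ic_{2t}(X_{(i)})\Big|\le C_1s,\qquad x\in I,\tag{20}
$$
where $C_1=C_1(p,\delta,\epsilon)$.

For a further small constant $a_2>0$, consider the model
$$
m_1=a_1c_t+s+a_2c_{2t},\qquad m_2=a_1c_t-s-a_2c_{2t}.
$$
Let $\sigma_i=1$ if $A_{(i)}=1$ and $\sigma_i=-1$ otherwise. These are independent fair signs, independent of the covariates. For $x\in I$, put
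$$
U_1=s^{-1}\sum_iw_i\sigma_ic_t(X_{(i)}),\qquad U_2=s^{-1}\sum_iw_ic_{2t}(X_{(i)}).
$$
The two denominators are $1\pm\sum_iw_i\sigma_i=1+O_P(s)$. By (20), both sums $\sum_iw_i(1\pm\sigma_i)(a_1c_t\pm a_2c_{2t})(X_{(i)})$ are $O_P(s)$. Given all $(X_i,A_i)$, $\hat\tau(x)$ is therefore normal with mean $2s\{1+a_1U_1+a_2U_2+o_P(1)\}$ and variance $4s^2\{1+o_P(1)\}$. With $\Phi$ the standard normal distribution function, uniformly on $I$,
$$
\eta(x)=\mathbb E\,\Phi(1+a_1U_1+a_2U_2)+o(1).
$$

We have $\mathbb E|U_2|\le C_1$, $\mathbb EU_1=\mathbb EU_1^3=0$ and $\mathbb EU_1^4\le3$. For large $n$, the function $c_t^2$ is $4t$-Lipschitz. So (19) and the choice of $t$ give
$$
|\mathbb EU_1^2-\cos^2(tx_1)|\le5\epsilon.
$$
Put $\phi=-\Phi''(1)>0$. Taylor's theorem and the identity $2\cos^2\theta=1+\cos2\theta$ yield
$$
\Big|\eta(x)-\eta_0+\tfrac14\phi a_1^2\cos(2tx_1)\Big|\le C(a_1^2\epsilon+a_1^4)+C_1a_2+o(1),
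$$
where $\eta_0=\Phi(1)-\phi a_1^2/4$ and $C$ is absolute.

Finally, $\tau=2s+2a_2c_{2t}$, with $s\to0$ and $t\to\infty$. By (14),
$$
H_n\ge2a_2\Big\{\tfrac18\phi a_1^2-C(a_1^2\epsilon+a_1^4+p\delta)-C_1a_2\Big\}-o(1),
$$
again with $C$ absolute. Choose $a_1$ and $\epsilon$, then $\delta$, and then $a_2$ small enough to make the expression in braces positive. These choices depend only on $p$. ∎

The remaining lower bounds need a link between $\kappa$ and the regret.

**Lemma B.3.** *There are $c_0,C_0>0$, depending only on $p$, with the following property. For every sufficiently small $\delta$ there is $t_\delta\ge2\pi$ such that, for large $n$, the inequalities $t_\delta\le t\le c_0/\mathrm{Reg}_n$ imply $s_b\le C_0\mathrm{Reg}_n$ and $\kappa(t)\ge1/2$.*

*Proof.* Take the constant effect $\tau=\min(1,s_b)$. Conditionally, $\hat\tau$ is normal with mean at most $\tau$ and variance at least $s_b^2/2$. Thus $\mathrm{Reg}_n\ge\Phi(-\sqrt2)\min(1,s_b)$, which gives the first claim when $c_0$ is small.

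Next take $\tau=(c_t-3/4)/t$, which is 2-Lipschitz for $t\ge t_\delta$ if $t_\delta$ is large. Suppose that $\kappa(t)<1/2$. The set $\{x\in I:\cos(tx_1)\ge7/8\}$ has measure at least an absolute constant $c_1$ when $\delta$ is small. On this set $\tau\ge1/(8t)$, while $\mathcal T\tau\le-1/(8t)$ for large $n$ by Lemma B.1. By (14), $\eta\le Cs_bt\le CC_0c_0\le1/2$ there. Hence $\mathrm{Reg}_n\ge c_1/(16t)$, a contradiction if $c_0<c_1/16$. ∎

*Proof of Theorem 2.4(ii).* Suppose that the regime is harmless and that $\mathrm{Reg}_n\le C_2n^{-1/6}$ along a subsequence. Fix an integer $J$. Choose $\lambda\in(4,5]$ with $(\lambda/4)^{2J}\le2$, and then choose $\delta$ small enough for Lemmas B.2 and B.3.

Put $t_n=c_0n^{1/6}/C_2$. For large $n$ in the subsequence, $s\le C_0C_2n^{-1/6}$ and $\kappa\ge1/2$ on $[t_n/2,t_n]$. By (17), eventually $|\kappa|\ge\lambda^{-j}/4$ on $[2^{j-1}t_n,2^jt_n]$ for each $j\le J$. Lemma B.1(iii) now gives
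$$
cJt_n^4\le\int_0^\infty\kappa(t)^2t^3\,dt\le Cns^2\le C(C_0C_2)^2n^{2/3}.
$$
Here $t_n^4=(c_0/C_2)^4n^{2/3}$, and none of the constants depends on $J$, $\lambda$ or $\delta$. This is impossible for large $J$. ∎

*Proof of Theorem 2.5.* For (i), Lemmas A.1 and C.1 together with (7) give
$$
\hat m_\ell(x)=u_\ell(x)+O_P(k^{-2/p})=u_\ell(x)+o_P(b).
$$
The differences $Z_\ell-Z_{\ell'}$ have bounded densities. So, with probability $1-o(1)$, $d_n(x)$ is the unique maximizer of $u_\ell(x)+bZ_\ell$. Apply (12) with $\varphi=\chi$ and $a=bZ$, and take expectations. This gives $\mathbb E\int\chi m_{d_n}d\mu\ge\int\chi\max_\ell u_\ell\,d\mu-o(1)$, and (5) follows as in Appendix A. The argument for Theorem 2.3(ii) gives $\mathrm{Reg}_n\le C(s+h+b)$, which is the stated rate.

For (ii), fix $\lambda\in(4,5]$ and a small $\delta$, and let $n$ be large. Either $\mathrm{Reg}_n>c_0/t_\delta$, or Lemma B.3 and (18) apply at $t=c_0/\mathrm{Reg}_n$ and give
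$$
1/2\le C\,\mathrm{Reg}_n\{1+(\Omega\,\mathrm{Reg}_n)^\gamma\}.
$$
In both cases, $\mathrm{Reg}_n\ge c\,n^{-\gamma/\{p(1+\gamma)\}}$. Since $\gamma$ can be taken arbitrarily close to 2, the result follows. ∎

REMARK: Lemma B.2 holds for every $p$. Suppose that the weights are given by (4) for some other fixed nonincreasing density $W$, with $k\to\infty$ and $k/n\to0$. The density $h^pG_n(h^pv)$ converges weakly to $W$. So $\kappa(t/h)$ converges to the radial Fourier transform $\kappa_W(t)$ of $W(v_p\|z\|^p)$. Harmlessness then forces $|\kappa_W(t)|\le4|\kappa_W(2t)|$ for all $t>0$. Since $\kappa_W$ is continuous and $\kappa_W(0)=1$, it can have no zero.

The weights of Samworth (2012) have $W(v)\propto(1-v^{2/p})_+$. Up to scaling, $\kappa_W$ is then $t^{-p/2-1}J_{p/2+1}(t)$, which has zeros. Geometric weights have $W(v)=e^{-v}$. For $p=2$, $\kappa_W$ is Gaussian and violates the inequality. For $p\ge3$, it has a zero because $\exp(-\|z\|^p)$ is not positive definite.

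## APPENDIX C. Background on weighted nearest neighbor regression

The lemmas in this section are versions of standard results. We include short proofs of the forms used above.

**Lemma C.1.** *Let $\mu$ have a density. The function $G_n$ is a nonincreasing density on $[0,1]$, and $\int G_n^2\le ns^2$. If $Y$ is a function of $(X,A,R)$ with $\mathbb E(Y^2\mid X)\le B_1^2$ and $g(X)=\mathbb E(Y\mid X)$, then*
$$
\mathbb E\sum_iw_iY_{(i)}=\mathcal Tg(x),\qquad\mathrm{var}\sum_iw_iY_{(i)}\le5B_1^2s^2.
$$
*Under (A2) and (A3), $\mathbb E|\hat m_\ell(x)-\mathcal Tm_\ell(x)|\le Cs$, with $C$ depending only on $B$ and $\zeta$.*

*Proof.* Given $X_1=y$, the rank of $X_1$ is $1+\mathrm{Bin}\{n-1,F(x,y)\}$, which gives the mean. The properties of $G_n$ follow from monotonicity of the weights, Jensen's inequality and $\int_0^1\mathrm{pr}\{\mathrm{Bin}(n-1,v)=j\}\,dv=1/n$.

Given the covariates, the variance is at most $B_1^2s^2$ and the mean is $\sum_iw_ig(X_{(i)})$. Delete the point of rank $j$ and apply $w_1,\ldots,w_{n-1}$ to the others. The mean changes by at most
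$$
B_1\Big\{w_j+\sum_{i>j}(w_{i-1}-w_i)\Big\}\le2B_1w_j.
$$
The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds its variance by $4B_1^2s^2$.

On $\{D_\ell\ge1/2\}$, we have $|\hat m_\ell-\mathcal Tm_\ell|\le2|N_\ell-\mathcal Tm_\ell|+2B|D_\ell-1|$. The complementary event is determined by the $(X_i,A_i)$ and has probability $O(s^2)$. Given these variables, $|\hat m_\ell|$ has mean at most $B$. This proves the last claim. ∎

**Lemma C.2.** *Under (2), the regime (1) satisfies $\mathbb E\mathcal V(d_n)\to\mathcal V(d^*)$ whenever (A2) holds, $\mathbb E|R|<\infty$, and distance ties have probability zero. If (2) fails, the regime is inconsistent for some $P\in\mathcal P_0$.*

*Proof.* Stone (1977, Theorem 2) showed that nonincreasing weights satisfying (2) give an $L^1$-consistent regression estimate for every integrable response. Thus $N_\ell(X)\to m_\ell(X)$ and $D_\ell(X)\to1$ in probability. The regret at $X$ tends to zero in probability and is dominated by $\sum_\ell|m_\ell(X)|$, which proves the first claim.

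If $w_1\not\to0$, take $m_1=-m_2=1/2$. The wrong arm is chosen with probability at least $\Phi(-1/s)$, which does not tend to zero.

If $w_1\to0$ but $\sum_{i>\epsilon n}w_i\ge c$ along a subsequence, take $m_1=-m_2=\tau/2$. Here $\tau=-c/2$ on a ball in the cube of volume less than $2^{-p}\epsilon$, and $\tau=1$ elsewhere. For $x$ in this ball, all neighbors of rank above $\epsilon n$ lie outside it with probability tending to one. Hence $\mathcal T\tau(x)\ge c/2-o(1)$ along the subsequence. By Lemma C.1, the wrong arm is chosen at $x$ with probability tending to one. ∎

The next lemma is the thinning analogue of Hoeffding's (1948) variance bound for U-statistics.

**Lemma C.3.** *Replace each of $n$ independent observations by a blank, independently with probability $1-q$. If $U$ is a square integrable function of the resulting sequence, then $\mathrm{var}\{\mathbb E(U\mid\text{original data})\}\le q\,\mathrm{var}(U)$.*

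*Proof.* For a single observation $O$, the conditional mean is $qU(O)+(1-q)U(\text{blank})$. Its variance is $q^2\,\mathrm{var}\,U(O)\le q\,\mathrm{var}(U)$. Thus conditional expectation preserves constants and has norm at most $q^{1/2}$ on centered functions. For general $n$ it is the tensor product of these operators. It maps the nonconstant terms of the Hoeffding decomposition to orthogonal terms, and contracts each by a factor of at most $q^{1/2}$. ∎

**Lemma C.4 (Kato's inequality for a maximum).** *Let $u_1,\ldots,u_L$ and their distributional Laplacians be bounded functions on an open set. Let $Q(x)$ be the average of $\Delta u_\ell(x)$ over the maximizers of $u_\ell(x)$. For every nonnegative $\varphi\in C^2$ with compact support in that set,*
$$
\int\varphi\,Q\,dx\le\int\max_\ell u_\ell\ \Delta\varphi\,dx.
$$

*Proof.* Put $\Psi_t(v)=t\log\sum_\ell e^{v_\ell/t}$. For smooth $u$, convexity gives $\Delta\Psi_t(u)\ge\sum_\ell\partial_\ell\Psi_t(u)\,\Delta u_\ell$, so
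$$
\int\varphi\sum_\ell\partial_\ell\Psi_t(u)\,\Delta u_\ell\,dx\le\int\Psi_t(u)\,\Delta\varphi\,dx.
$$
This extends to the given $u$ by mollification and dominated convergence. As $t\downarrow0$, $\Psi_t(u)$ tends to $\max_\ell u_\ell$, and $\nabla\Psi_t(u)$ tends to the uniform distribution on the maximizers. ∎
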